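\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\He}{\operatorname{He}}

\title{Exact Conditions for Robust Unknown Input Observers of Lipschitz
Semilinear Transport Systems with Dynamic Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
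\begin{document}
\maketitle

\begin{abstract}
We study state estimation for a linear ODE with an unknown input that drives
a semilinear hyperbolic system with positive speeds and an incrementally
sector bounded, globally Lipschitz source. Observers use boundary
measurements and must converge exponentially and tolerate noise. For a given
nonlinearity, such an observer exists if and only if a rank condition holds
and the nondecaying zero dynamics of the ODE are uniformly observable from
the outflow. We then give a convex frequency-domain test that contains no
observer gain and involves finitely many vertical lines. It is strictly
weaker than the matrix inequalities of Cristofaro and Ferrante. Together with
the rank condition, it yields an observer that solves a fixed number of linear
least-squares problems per period. The two conditions are also necessary when
observers with common constants are required for any number of copies of the
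plant, coupled through any time- and space-dependent nonlinearity in the
sector. In an example, the test gives the exact Lipschitz threshold for a
single plant, while the earlier observer fails for all gains.
\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
A pipe or channel fed by a lumped device is commonly modeled by hyperbolic
equations whose inflow is generated by an ODE. Boundary observers for such
systems have been built with Lyapunov functionals
\cite{castillo,fcp} and, in the linear case, with backstepping
\cite{hasan,auriol}. For nonlinear $2\times2$ systems, the observer in
\cite{strecker} integrates the equations backward in space from the sensor.
It assumes that the outgoing variable is measured and that a finite-time
observer for the ODE is available.

When the ODE has an unknown input, one asks for an estimation error bound
that does not depend on this input. Such an estimator is called an
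\emph{unknown input observer} (UIO). For finite-dimensional linear plants,
Hautus \cite{hautus} characterized existence by a rank condition and the
stability of the invariant zeros. For finite-dimensional nonlinear plants in
discrete time, existence of a robust estimator is equivalent to an
incremental detectability inequality on the full state \cite{guo}.

The closest work is that of Cristofaro and Ferrante \cite{cf}, which extends
their linear study \cite{cf20} to the plant considered here. They decouple the
unknown input with the inflow measurement, and inject the outflow measurement
through a constant gain. Their two theorems give matrix inequalities that are
sufficient for exponential convergence. The second one shows that the outflow
can compensate for nondecaying zeros of the ODE. These results do not
determine when such compensation is possible.

\subsection{Contributions}
We answer that question for exponentially convergent observers that tolerate
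measurement noise in the sense of Definition~\ref{def:uio}. This class
contains every exponentially stable observer of the form used in \cite{cf}.
\begin{itemize}
\item Theorem~\ref{th:exact} gives a necessary and sufficient condition for
existence, for each globally Lipschitz nonlinearity and each prescribed lower
bound on the decay rate. It consists of a rank condition and an observability
inequality on a finite-dimensional space of zero modes.
\item Theorem~\ref{th:freq}, the main result, replaces the matrix inequalities
of \cite{cf} by a convex test that uses only the sector. The test is
sufficient for each plant in the sector. It is also necessary for the uniform
problem on bundles of copies of the plant, with nonlinearities that may depend
on time and space. We do not claim that it is always necessary for a single
plant.
\item The inequalities of \cite{cf} imply the test
(Proposition~\ref{pr:compare}), and the converse fails (Example~\ref{ex:gap}).
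When the whole outflow is measured, existence reduces to two rank conditions
that are independent of the nonlinearity (Corollary~\ref{co:rank}).
\end{itemize}

Our observer is that of \cite{cf}, with the outflow injection replaced by
periodic resets. The zero modes obey a linear equation, so they can be
estimated at the start of a past window and then propagated exactly.

Several tools are borrowed. The decoupling is from \cite{chen,cf}, the
exponential weights in space from \cite{coron}, and estimation over past
windows from moving horizon observers \cite{mm}. Regarding a second trajectory
as a noisy measurement is an argument of \cite{sw}. Exactness of multiplier
tests after enlarging or replicating the uncertainty is known in robust
control \cite{mt,bfkt}. So are the worst-case optimality of least-squares
smoothing \cite{nk} and the link between Lipschitz observers and the distance
to unobservability \cite{rc}. The main new step is
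Proposition~\ref{pr:window}, which assembles unrelated multipliers on finitely
many vertical lines into one coercive inequality on a finite time window.

Section~\ref{sec:problem} states the problem and describes the observer.
Section~\ref{sec:stab} contains the two theorems, and
Section~\ref{sec:design} the reset laws and finite matrix inequalities.
Examples are given in Section~\ref{sec:ex}.

\subsection{Notation}
The symbol $|\cdot|$ denotes Euclidean and induced norms, as well as the norm
of $\mathcal X\coloneqq\Lp^2((0,1);\R^{n_x})\times\R^{n_\chi}$. The symbol
$\|\cdot\|$ is the $\Lp^2$ norm over the set in the subscript or, by default,
over the domain of the function. For a matrix $X$, $X^*$ is the conjugate
transpose, $X^\dagger$ the pseudoinverse, and $\He(X)=X+X^*$. Blocks fixed by
Hermitian symmetry are written $\bullet$. We set $r_+=\max\{r,0\}$ and
$\mathrm j=\sqrt{-1}$. The letter $c$ stands for positive constants that may
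change between occurrences. They never depend on solutions, inputs, noise or
initial times.

\section{Problem Statement and Outline of Solution}\label{sec:problem}
\subsection{Problem Setup}
For $t\ge0$ and $z\in(0,1)$, consider
\begin{equation}\label{eq:plant}
\begin{aligned}
&\partial_tx+\Lambda(z)\partial_zx+Sf(t,z,Tx)=0,\qquad x(t,0)=M\chi(t),\\
&\dot\chi=A\chi+Bu+Ew,\qquad y_1(t)=Cx(t,0),\qquad y_2(t)=Nx(t,1).
\end{aligned}
\end{equation}
The state is $(x,\chi)\in\mathcal X$. The inputs are locally integrable, $u$ is
known and $w$ is unknown. The matrix $\Lambda(z)$ is diagonal, positive
definite and continuous on $[0,1]$, and the other matrices are constant. The
known function $f$ takes values in $\R^{n_t}$ and is Borel measurable,
$f(\cdot,\cdot,0)$ is bounded, and
\begin{equation}\label{eq:sector}
|f(t,z,a)-f(t,z,b)-U(a-b)|\le|\Gamma(a-b)|\qquad\forall\,t,z,a,b
\end{equation}
for given real matrices $U,\Gamma$. Every globally Lipschitz function satisfies
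such a bound. In \cite{cf}, $f$ is independent of $(t,z)$. Completing the
square turns the sector condition used there into \eqref{eq:sector}, with
$U=U_1+U_2$ and $\Gamma=(U_1^2+U_2^2)^{1/2}$.

Solutions are understood in integral form along the characteristics. Picard
iteration gives unique global solutions for square integrable initial data and
locally square integrable inflow.

The measured signals are $\tilde y_i=y_i+d_i$, where $d_1$ is continuous and
$d_2$ is locally square integrable. Put
$\|d\|_{a,b}\coloneqq\max_{[a,b]}|d_1|+\|d_2\|_{(a,b)}$.

\begin{definition}\label{def:uio}
A UIO with rate $\beta>0$ is a family of causal maps, one for each $t_0\ge0$,
that produce an estimate $(\hat x,\hat\chi)$ from a guess
$(\hat x_0,\hat\chi_0)\in\mathcal X$ and the signals $u,\tilde y_1,\tilde y_2$ on
$[t_0,\infty)$, and that satisfy
\begin{equation}\label{eq:uio}
|(x,\chi)(t)-(\hat x,\hat\chi)(t)|\le
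c_0e^{-\beta(t-t_0)}|(x,\chi)(t_0)-(\hat x_0,\hat\chi_0)|
+g(t-t_0)\|d\|_{t_0,t}
\end{equation}
for all $t\ge t_0$. The constant $c_0$ and the nondecreasing function
$g\colon\R_{\ge0}\to\R_{\ge0}$ are independent of $t_0$, the solution, the
inputs, the noise and the guess.
\end{definition}

No structure is imposed on the observer, and $g$ may be unbounded. The
observers that we construct have constant $g$.

\subsection{Outline of the Proposed Observer}
For $s\in\Cx$ let
\[
Z(s)\coloneqq\{\xi\in\Cx^{n_\chi}\colon (sI-A)\xi\in\range E,\ CM\xi=0\},
\]
and call $s$ a \emph{zero} if $Z(s)\neq\{0\}$. The condition
\begin{equation}\label{eq:rank}
\rk CME=\rk E
\end{equation}
will be shown to be necessary. Assume it for the rest of this section, and set
$H=E(CME)^\dagger$ and $R=I-HCM$. Since $\ker CME=\ker E$, we have $RE=0$.
Moreover, $R\xi=\xi$ on $\ker CM$ and $\range(A-RA)\subset\range E$. Hence
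\[
Z(s)=\ker(sI-RA)\cap\ker CM .
\]
The zeros are therefore the eigenvalues of $RA$ on the unobservable subspace
$\V$ of $(RA,CM)$.

Fix $\alpha\ge0$. A zero is \emph{critical} if $\re s\ge-\alpha$. Let
$\V_\alpha\subset\V$ be the real spectral subspace of the critical zeros, and
let $\Sigma_\alpha$ be the finite set of their real parts. For $v\in\V_\alpha$,
the \emph{zero mode} $\eta_v(t)\coloneqq e^{RAt}v$ satisfies $CM\eta_v=0$ and
$\dot\eta_v=A\eta_v+Ew$ with $w=-(CME)^\dagger CMA\eta_v$. Adding it to a
solution of the ODE thus gives another solution with the same $u$ and $y_1$.

Choose $K_1$ so that $F\coloneqq RA-K_1CM$ induces on $\R^{n_\chi}/\V$ only
eigenvalues with real part less than $-\alpha$. As $F=RA$ on $\V$, the space
$\V_\alpha$ is the spectral subspace of $F$ for $\re s\ge-\alpha$. Let
$\mathcal W$ be the complementary spectral subspace. Choose $\beta>\alpha$ so
that the eigenvalues of $F|_{\mathcal W}$ have real part less than $-\beta$.

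Given a period $h$, let $t_k=t_0+kh$ and $K=K_1+FH$. The observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
&\partial_t\hat x+\Lambda\partial_z\hat x+Sf(t,z,T\hat x)=0,\qquad
\hat x(t,0)=M\hat\chi(t),\qquad\hat\chi=\psi+H\tilde y_1,\\
&\dot\psi=F\psi+RBu+K\tilde y_1\quad\text{on }[t_k,t_{k+1}),\qquad
\psi(t_{k+1})=\psi(t_{k+1}^-)+e^{Fh}v_k,
\end{aligned}
\end{equation}
initialized so that $(\hat x,\hat\chi)(t_0)=(\hat x_0,\hat\chi_0)$. The vector
$v_k\in\V_\alpha$ is computed from the data on $[t_k,t_{k+1}]$, as described in
Section~\ref{sec:design}.

\subsection{Formulation of the Error Dynamics}
Put $G=SUT$, $W=\Gamma T$ and $\varphi(x)=f(t,z,Tx)-UTx$. The difference
$\ep=x-\hat x$ of any two solutions of the PDE satisfies
\begin{equation}\label{eq:lin}
\partial_t\ep+\Lambda\partial_z\ep+G\ep+S\rho=0
\end{equation}
with $\rho=\varphi(x)-\varphi(\hat x)$. For such a pair, \eqref{eq:sector} gives
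\[
q(\ep,\rho)\coloneqq|\rho|^2-|W\ep|^2\le0 .
\]
We also use \eqref{eq:lin} with arbitrary $\rho\in\Lp^2$. Let
$\tau(z)=\int_0^z|\Lambda^{-1}(r)|\,dr$, $\tau_1=\tau(1)$, and
\[
D(a,b)\coloneqq\{(t,z)\colon 0<z<1,\ a+\tau(z)<t<b\},\qquad b>a+\tau_1 .
\]
The following estimate is proved in the Appendix.

\begin{lemma}\label{le:energy}
There are $c$ and a continuous $\kappa_0\colon[0,1]\to\R_{>0}$, depending only on
$\Lambda,G,S,W$, such that every solution of \eqref{eq:lin} on $D=D(a,b)$ satisfies
\[
\|\ep\|_D^2+\|\rho\|_D^2+\|\ep(\cdot,1)\|^2_{(a+\tau_1,b)}+\|\ep(b,\cdot)\|^2
\le c\|\ep(\cdot,0)\|^2_{(a,b)}+\iint_D\kappa_0\,q(\ep,\rho).
\]
For any $b>a$, the same holds on the rectangle $(a,b)\times(0,1)$, with the
third norm taken over $(a,b)$ and with $c\|\ep(a,\cdot)\|^2$ added on the right.
\end{lemma}

In particular, for $h>\tau_1$ an inflow $M\chi$ with $\chi\in\Lp^2(a,a+h)$
determines the solution of the nonlinear PDE on $D(a,a+h)$. Let $\Y_a(\chi)$
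be the resulting output $Nx(\cdot,1)$ on $(a+\tau_1,a+h)$. By
Lemma~\ref{le:energy}, $\Y_a$ is Lipschitz in the $\Lp^2$ norms, uniformly in
$a$. On a window that starts at $a$, we write $\eta_v$ for $\eta_v(\cdot-a)$.

For the ODE part, let $\zeta=R\chi-\psi$. Since $RE=0$ and $RA-KCM=FR$,
\begin{equation}\label{eq:zeta}
\chi-\hat\chi=\zeta-Hd_1,\qquad\dot\zeta=F\zeta-Kd_1,\qquad
\zeta(t_{k+1})=\zeta(t_{k+1}^-)-e^{Fh}v_k .
\end{equation}
Write $\zeta(t_k)=p_k+\bar p_k$ with $p_k\in\V_\alpha$ and $\bar p_k\in\mathcal W$,
and put
\[
\nu_k\coloneqq\|\chi-\hat\chi-\eta_{p_k}\|_{(t_k,t_{k+1})}+\|d_2\|_{(t_k,t_{k+1})}.
\]
It is enough that $v_k$ approximates $p_k$ with a fixed relative accuracy.

\begin{proposition}\label{pr:reset}
Let $h>\tau_1$ and $0<\vartheta<e^{-\beta h}/|e^{Fh}|$. If the resets satisfy
\begin{equation}\label{eq:acc}
|v_k-p_k|\le\vartheta|p_k|+c\nu_k\qquad\forall k,
\end{equation}
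then \eqref{eq:obs} is a UIO with rate $\beta$ and constant $g$.
\end{proposition}
\begin{proof}
Let $b_k=\|d\|_{t_k,t_{k+1}}$. From \eqref{eq:zeta} we obtain
$\nu_k\le c(|\bar p_k|+b_k)$, and then, using \eqref{eq:acc},
\[
|\bar p_{k+1}-e^{Fh}\bar p_k|\le cb_k,\qquad
|p_{k+1}|\le\vartheta|e^{Fh}||p_k|+c(|\bar p_k|+b_k).
\]
Both $\vartheta|e^{Fh}|$ and the spectral radius of $e^{Fh}|_{\mathcal W}$ are
less than $e^{-\beta h}$. Iterating gives
$|\zeta(t_k)|\le ce^{-\beta kh}|\zeta(t_0)|+c\|d\|_{t_0,t_k}$. By \eqref{eq:zeta},
\[
|\chi(t)-\hat\chi(t)|\le ce^{-\beta(t-t_0)}|\chi(t_0)-\hat\chi_0|+c\|d\|_{t_0,t}.
\]
The bound on $\|x(t,\cdot)-\hat x(t,\cdot)\|$ follows from
Lemma~\ref{le:energy}. Apply it on $(t_0,t)\times(0,1)$ if
$t\le t_0+\tau_1+1$, and on $D(t-\tau_1-1,t)$ otherwise.
\end{proof}

\section{Stability Analysis of the Error Dynamics}\label{sec:stab}
\subsection{Stability for a given nonlinearity}
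\begin{property}[Observability of the critical modes]\label{P:obs}
There are $h>\tau_1$ and $c_{\rm o}>0$ such that
\[
|v|\le c_{\rm o}\|\Y_a(\chi+\eta_v)-\Y_a(\chi)\|
\]
for all $a\ge0$, all $v\in\V_\alpha$, and all solutions $\chi$ of the ODE in
\eqref{eq:plant} on $[a,a+h]$, with arbitrary inputs.
\end{property}

\begin{theorem}\label{th:exact}
Let $f$ satisfy \eqref{eq:sector} and let $\alpha\ge0$. System
\eqref{eq:plant} has a UIO with rate larger than $\alpha$ if and only if
\eqref{eq:rank} and Property~\ref{P:obs} hold. In that case \eqref{eq:obs},
with the resets of Proposition~\ref{pr:search}, is such a UIO.
\end{theorem}
\begin{proof}
Sufficiency follows from Propositions~\ref{pr:reset} and~\ref{pr:search}.

Suppose that a UIO with rate $\beta>\alpha$ exists, and take two plant solutions
with the same $u$. Give the observer the exact initial state and outputs of
the first. By \eqref{eq:uio}, it returns the first solution. The same data
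are a noisy measurement of the second. Writing $\Delta$ for differences
between the two solutions, we get
\begin{equation}\label{eq:incr}
|\Delta(x,\chi)(t)|\le c_0e^{-\beta(t-t_0)}|\Delta(x,\chi)(t_0)|
+g(t-t_0)\|\Delta y\|_{t_0,t}.
\end{equation}

Let $CMEw_0=0$ and $0<\delta<1$. Take two solutions with the same state at
time $0$ and with $\Delta w=w_0/\delta$ on $[0,\delta]$. On this interval,
$\Delta\chi(t)=(t/\delta)Ew_0+O(\delta)$. Hence $\Delta y_1=O(\delta)$, and
Lemma~\ref{le:energy} gives $\|\Delta y_2\|_{(0,\delta)}=O(\sqrt\delta)$. Letting
$t=\delta\to0$ in \eqref{eq:incr} yields $Ew_0=0$. This proves \eqref{eq:rank}.

Next take the ODE solutions $\chi$ and $\chi+\eta_v$, and start both PDE states
from zero at time $a$. Then $\Delta y_1=0$, and
$|\Delta(x,\chi)(a+\tau_1)|\le c|v|$ by Lemma~\ref{le:energy}. With
$t_0=a+\tau_1$ and $t=a+h$, inequality \eqref{eq:incr} gives
\[
|e^{RAh}v|\le ce^{-\beta h}|v|+g(h)\|\Y_a(\chi+\eta_v)-\Y_a(\chi)\|.
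\]
Fix $\alpha'\in(\alpha,\beta)$. On $\V_\alpha$ we have
$|v|\le ce^{\alpha'h}|e^{RAh}v|$. Neither constant $c$ depends on $h$, so
Property~\ref{P:obs} follows for large $h$.
\end{proof}

\begin{remark}
If a UIO exists, the supremum of the achievable rates is either infinite or
equal to $-\re s$ for a zero $s$. Indeed, Property~\ref{P:obs} depends on
$\alpha$ only through $\V_\alpha$, which changes only at these values.
\end{remark}

\subsection{Stability for a given sector}
Property~\ref{P:obs} involves all trajectories of a nonlinear PDE. We now
replace it by a test on the linear ODE
\begin{equation}\label{eq:ode}
\Lambda(z)\ep'(z)+(sI+G)\ep(z)+S\rho(z)=0,\qquad\ep(0)=M\xi .
\end{equation}

\begin{property}[Frequency condition]\label{P:freq}
For each $\sigma\in\Sigma_\alpha$ there are a nonnegative
$\kappa_\sigma\in\Lp^\infty(0,1)$ and $\gamma_\sigma>0$ such that
\begin{equation}\label{eq:freq}
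|\xi|^2+\|\rho\|^2\le J_\sigma(\ep,\rho)\coloneqq
\int_0^1\kappa_\sigma\,q(\ep,\rho)\,dz+\gamma_\sigma|N\ep(1)|^2
\end{equation}
whenever $\re s=\sigma$, $\xi\in Z(s)$, $\rho\in\Lp^2((0,1);\Cx^{n_t})$ and $\ep$
solves \eqref{eq:ode}.
\end{property}

Condition \eqref{eq:freq} is convex in $(\kappa_\sigma,\gamma_\sigma)$, and
different lines are tested independently. At points of a line that are not
zeros, it is imposed with $\xi=0$.

The \emph{$m$-fold bundle} is system \eqref{eq:plant}--\eqref{eq:sector} with
every matrix $X$, including $\Lambda,U,\Gamma$, replaced by $I_m\otimes X$. It
consists of $m$ copies of the plant, which the nonlinearity may couple. The
case $m=1$ is the plant itself.

\begin{theorem}\label{th:freq}
For $\alpha\ge0$, the following statements are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{eq:rank} and Property~\ref{P:freq} hold.
\item[(ii)] There are $\beta>\alpha$, $c_0$ and $g$ such that, for every
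$m\ge1$ and every nonlinearity $f(t,z,\cdot)$ in the sector of the $m$-fold
bundle, the bundle has a UIO that satisfies \eqref{eq:uio} with these
$\beta,c_0,g$.
\end{itemize}
Under (i), the UIO can be taken to be \eqref{eq:obs} with the resets of
Proposition~\ref{pr:ls}. Its matrices (up to replication), period and number
of iterations are independent of $m$ and $f$.
\end{theorem}

We first convert Property~\ref{P:freq} into an inequality on a finite window.
Given $h>\tau_1$, $v\in\V_\alpha$ and $\rho\in\Lp^2(D(0,h))$, let
$\mathcal T(v,\rho)$ be the solution of \eqref{eq:lin} on $D(0,h)$ with inflow
$M\eta_v$.

\begin{proposition}\label{pr:window}
Assume (i). There are $h>\tau_1$, $\gamma>0$ and a bounded measurable
function $\kappa$ on $D=D(0,h)$, with $\inf\kappa>0$, such that
\begin{equation}\label{eq:window}
|v|^2+\|\rho\|_D^2\le\iint_D\kappa\,q(\ep,\rho)
+\gamma\|N\ep(\cdot,1)\|^2_{(\tau_1,h)}
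\end{equation}
for all $v\in\V_\alpha$ and $\rho\in\Lp^2(D)$, where $\ep=\mathcal T(v,\rho)$.
\end{proposition}
\begin{proof}
If $\V_\alpha=\{0\}$, this follows from Lemma~\ref{le:energy}. Otherwise let
$\Sigma_\alpha=\{\sigma_1<\dots<\sigma_n\}$. For a number $\ell\ge2$ to be
chosen, put
\[
h=\tau_1+2n\ell,\qquad a_i=\tau_1+(2i-1)\ell\quad(1\le i\le n).
\]
Until $\ell$ is fixed, the constants $c$ do not depend on it. Write
$\eta=\eta_v$ and $\mathcal E(t)=|\eta(t)|^2+\|\ep(t,\cdot)\|^2$ for
$t\in[\tau_1,h]$.

For functions $P_1,P_2$ of $(v,\rho)$, write $P_1\lesssim P_2$ if $P_1-P_2$ is
bounded above by the right-hand side of \eqref{eq:window} for some bounded
$\kappa\ge0$ and some $\gamma\ge0$. These may depend on $\ell$, but not on
$(v,\rho)$. The relation is transitive, and is preserved by sums and positive
multiples.

\emph{Step 1: a local estimate for each line.} Let $\theta$ be Lipschitz with
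support in $[a_i-\ell,a_i+\ell]$, and let $\pi_i(t)=e^{-\sigma_i(t-a_i)}$. Take
the Fourier transform in time of $\theta\pi_i(\eta,\ep,\rho)$. For almost every
frequency $\omega$, it satisfies the equations of Lemma~\ref{le:pert} in the
Appendix with $s=\sigma_i+\mathrm j\omega$. The residuals $(sI-RA)\xi$ and $b$ are
the transforms of $\dot\theta\pi_i\eta$ and $\dot\theta\pi_i\ep$. That lemma and
Plancherel's theorem give
\begin{equation}\label{eq:planch}
\int\theta^2\pi_i^2\mathcal E\,dt\lesssim c_2\int\dot\theta^2\pi_i^2\mathcal E\,dt,
\end{equation}
with multiplier $\kappa=c_1\theta^2\pi_i^2\kappa_{\sigma_i}$. Fix
$\delta\in(0,1]$ with $c_2\delta^2\le1/2$, and take
\[
\theta(t)=e^{-\delta|t-a_i|}\min\{1,(\ell-|t-a_i|)_+\}.
\]
For $|t-a_i|<\ell-1$ we have $\dot\theta^2=\delta^2\theta^2$, so this part of the
right-hand side of \eqref{eq:planch} is absorbed by half of the left-hand
side. The other half is at least $|\eta(a_i)|^2/c$.

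On the two remaining intervals, $|\dot\theta|\le ce^{-\delta\ell}$. Each has the
form $[b,b+1]\subset[\tau_1,h]$. Lemma~\ref{le:energy} on
$D(b-\tau_1,b+1)\subset D$ gives
$\int_b^{b+1}\mathcal E\,dt\lesssim c|\eta(r)|^2$ for any $r\in[b,b+1]$. Therefore
\begin{equation}\label{eq:local}
|\eta(a_i)|^2\lesssim ce^{-2\delta\ell}
\left(e^{-2\sigma_i\ell}|\eta(a_i+\ell)|^2+e^{2\sigma_i\ell}|\eta(a_i-\ell)|^2\right).
\end{equation}

\emph{Step 2: joining the lines.} The right-hand side of \eqref{eq:local}
also contains modes from the other lines. To control them, let $\varpi$ be
continuous on $[\tau_1,h]$ with slope $\sigma_i$ on $[a_i-\ell,a_i+\ell]$. The
slopes increase, so $\varpi$ is convex and
\[
\varpi(t)\ge\varpi(a_i)+\sigma_i(t-a_i)\qquad\forall t\in[\tau_1,h].
\]
Let $\Pi_i$ be the spectral projector of $RA|_{\V_\alpha}$ for the line
$\re s=\sigma_i$. Then
$|e^{RAr}\Pi_i|\le c(1+|r|)^{n_\chi}e^{\sigma_ir}$ for all real $r$. Since
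$\eta(t)=\sum_ie^{RA(t-a_i)}\Pi_i\eta(a_i)$, we obtain on $[\tau_1,h]$
\begin{equation}\label{eq:convex}
e^{-2\varpi(t)}|\eta(t)|^2\le c(1+h)^{2n_\chi}\Theta,\qquad
\Theta\coloneqq\sum_{i=1}^ne^{-2\varpi(a_i)}|\eta(a_i)|^2 .
\end{equation}
Multiply \eqref{eq:local} by $e^{-2\varpi(a_i)}$ and sum over $i$. Since
$\varpi(a_i\pm\ell)=\varpi(a_i)\pm\sigma_i\ell$, estimate \eqref{eq:convex} gives
\[
\Theta\lesssim ce^{-2\delta\ell}(1+\tau_1+2n\ell)^{2n_\chi}\Theta .
\]
Fix $\ell$ so that the factor on the right is at most $1/2$. Then
$\Theta\lesssim0$, and hence $|v|^2\lesssim0$. Finally, Lemma~\ref{le:energy}
gives $\|\rho\|_D^2\le c|v|^2+\iint_D\kappa_0q$. Combining the two proves
\eqref{eq:window} with $\kappa\ge\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:freq}]
The linear operators attached to a bundle are direct sums of those of the
plant, and have the same norms. Lemma~\ref{le:energy} and \eqref{eq:window}
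pass to bundles, with the same constants, by summing over the copies.

\emph{(i)$\Rightarrow$(ii).} Apply Propositions~\ref{pr:window},
\ref{pr:ls} and~\ref{pr:reset}. Their proofs use $f$ only through
\eqref{eq:sector}, so the resulting constants are independent of $m$ and $f$.

\emph{(ii)$\Rightarrow$(i).} Theorem~\ref{th:exact} gives \eqref{eq:rank}. Its
proof gives Property~\ref{P:obs} for all bundles and all $f$, with common $h$
and $c_{\rm o}$. Fix $\sigma\in\Sigma_\alpha$. Take any finite family
$(s_i,\xi_i,\rho_i,\ep_i)$, $1\le i\le m$, of solutions of \eqref{eq:ode} with
$\re s_i=\sigma$ and $\xi_i\in Z(s_i)$, and put $Q=\sum_iq(\ep_i,\rho_i)$. We claim
that
\begin{equation}\label{eq:family}
\sum_i\left(|\xi_i|^2+\|\rho_i\|^2-\gamma_\sigma|N\ep_i(1)|^2\right)
\le\gamma_\sigma\int_0^1Q_+\,dz
\end{equation}
for some $\gamma_\sigma>0$ independent of the family.

Stack the real and imaginary parts of the functions
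$e^{s_it}(\xi_i,\ep_i,\rho_i)$. This gives a zero mode $\eta_v$ and a solution
$(\ep,\rho)$ of \eqref{eq:lin} for the $2m$-fold bundle, whose matrices we
denote by the original letters. The oscillations cancel in the norms:
\[
|v|^2=\sum_i|\xi_i|^2,\quad
|\rho|^2=e^{2\sigma t}\sum_i|\rho_i|^2,\quad
q(\ep,\rho)=e^{2\sigma t}Q,\quad
|N\ep(t,1)|^2=e^{2\sigma t}\sum_i|N\ep_i(1)|^2 .
\]
Using Borel representatives, define
\[
\Xi(t,z)=\frac{\rho\,(W\ep)^\top}{|W\ep|\max\{|\rho|,|W\ep|\}},
\]
with $\Xi=0$ where $W\ep=0$. Then $|\Xi|\le1$, so
$f(t,z,y)=Uy+\Xi(t,z)\Gamma y$ lies in the sector. The remainder
$r=\rho-\Xi W\ep$ satisfies $|r|^2=(|\rho|-|W\ep|)_+^2\le e^{2\sigma t}Q_+$.

Let $\bar\ep$ solve the plant PDE with this linear $f$ and inflow $M\eta_v$ on
$D=D(0,h)$. Property~\ref{P:obs} with $\chi=0$ gives
$|v|\le c_{\rm o}\|N\bar\ep(\cdot,1)\|$. The difference $\tilde\ep=\ep-\bar\ep$
solves \eqref{eq:lin} with zero inflow and $\tilde\rho=\Xi W\tilde\ep+r$, and
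\[
q(\tilde\ep,\tilde\rho)\le2|r||W\tilde\ep|+|r|^2 .
\]
Lemma~\ref{le:energy} and Young's inequality give
$\|\tilde\ep(\cdot,1)\|\le c\|r\|_D$. Hence
\[
\sum_i|\xi_i|^2\le c\sum_i|N\ep_i(1)|^2+c\int_0^1Q_+\,dz .
\]
Since $D\supset(\tau_1,h)\times(0,1)$, Lemma~\ref{le:energy} applied to
$(\ep,\rho)$ gives $\sum_i\|\rho_i\|^2\le c|v|^2+c\int_0^1Q_+\,dz$. This proves
\eqref{eq:family}.

It remains to extract a multiplier. Associate with each family the pair
$(b,Q)\in\R\times\Lp^1(0,1)$, where $b$ is the left-hand side of
\eqref{eq:family}. Families can be scaled and concatenated, so these pairs
form a convex cone $\mathcal K$. By \eqref{eq:family}, $\mathcal K$ does not meet
the open convex cone
\[
\mathcal O=\Big\{(b,Q)\colon b>\gamma_\sigma\int_0^1Q_+\,dz\Big\}.
\]
The Hahn--Banach theorem gives $\lambda\in\R$ and $\kappa_\sigma\in\Lp^\infty$
such that $\lambda b-\int\kappa_\sigma Q$ is positive on $\mathcal O$ and
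nonpositive on $\mathcal K$. As $(1,0)\in\mathcal O$, we may normalize
$\lambda=1$. Taking $Q\le0$ and $b\downarrow0$ shows that $\kappa_\sigma\ge0$.
Nonpositivity on families with one element is exactly \eqref{eq:freq}.
\end{proof}

We now compare with \cite{cf}. There $f$ is independent of $(t,z)$ and $CME$
has full column rank, which implies \eqref{eq:rank}. The observer has no
resets, $K_1$ is arbitrary, and $L(\tilde y_2-N\hat x(t,1))$ is added to
$\dot\psi$.

\begin{proposition}\label{pr:compare}
In the setting of \cite{cf}, and with $\alpha=0$, the following hold.
\begin{itemize}
\item[(a)] If the noise-free error dynamics of that observer are uniformly
globally exponentially stable, then it is a UIO and Property~\ref{P:obs} holds.
\item[(b)] The matrix inequalities of either Theorem~1 or Theorem~2 of
\cite{cf} imply Property~\ref{P:freq}.\footnote{The $(2,2)$ block of
$\Upsilon(z)$ in the extended version of \cite{cf} is printed as $-e^{-\mu z}P$.
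We read it as $-e^{-\mu}P$, which is the boundary term obtained by
differentiating the functional in that proof.}
\end{itemize}
\end{proposition}
\begin{proof}
(a) Compare the noisy and noise-free runs from the same guess.
Lemma~\ref{le:energy} bounds the $\Lp^2$ distance of their outflows by that of
their estimates $\hat\chi$. Gr\"onwall's inequality for $\psi$, followed by
Lemma~\ref{le:energy}, bounds the distance of the two runs by
$ce^{c(t-t_0)}\|d\|_{t_0,t}$. Thus \eqref{eq:uio} holds, and
Theorem~\ref{th:exact} applies.

(b) In both theorems, the inequalities give a bounded nonnegative quadratic
form $V$ on $\mathcal X$, a positive weight $\kappa(z)$ (exponential or constant)
and $\delta>0$ such that
\[
DV(\ep,\xi)\begin{pmatrix}-\Lambda\ep'-G\ep-S\rho\\ F\xi-LN\ep(1)\end{pmatrix}
-\int_0^1\kappa\,q(\ep,\rho)\,dz\le-\delta\left(\|\ep\|^2+|\xi|^2+\|\rho\|^2\right)
\]
for all $\rho\in\Lp^2$ and all $\ep\in\mathcal H^1$ with $\ep(0)=M\xi$. This is
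the computation in their proofs, with the increment of $f$ written as
$UT\ep+\rho$. Apply it to the real and imaginary parts of a solution of
\eqref{eq:ode} with $\xi\in Z(s)$ and $\re s=\sigma\ge0$, and add. Since
$F\xi=s\xi$, the terms with $DV$ sum to at least
\[
2\sigma\big(V(\re\ep,\re\xi)+V(\im\ep,\im\xi)\big)-c|N\ep(1)|(\|\ep\|+|\xi|).
\]
Drop the first term, apply Young's inequality to the second, and rescale.
This gives \eqref{eq:freq}.
\end{proof}

In two cases the conditions of both theorems reduce to the same rank test.
The linear case is the expected analogue of Hautus' test.

\begin{corollary}\label{co:rank}
Assume one of the following.
\begin{itemize}
\item[(a)] $\Gamma=0$. Put $N_s=N\Phi_s$, where $\Phi_s$ is the transition
matrix from $0$ to $1$ of $\Lambda\ep'+(sI+G)\ep=0$.
\item[(b)] $\ker N\subset\ker T$ and $\Lambda(z)\ker N\subset\ker N$ for all $z$,
as happens when $N$ is injective. Put $N_s=N$.
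\end{itemize}
Then, for each $f$ satisfying \eqref{eq:sector}, a UIO with rate larger than
$\alpha$ exists if and only if \eqref{eq:rank} holds and
\begin{equation}\label{eq:hautus}
\rk\begin{bmatrix}sI-A&E\\ CM&0\\ N_sM&0\end{bmatrix}=n_\chi+\rk E
\qquad\text{whenever }\re s\ge-\alpha .
\end{equation}
\end{corollary}
\begin{proof}
By Theorem~\ref{th:exact} we may assume \eqref{eq:rank}. Condition
\eqref{eq:hautus} says that $N_sM$ is injective on $Z(s)$ for each of the
finitely many critical zeros. If it fails, take a nonzero
$\xi\in Z(s)\cap\ker N_sM$, and let $v$ be a nonzero vector among $\re\xi$ and
$\im\xi$.

(a) Under \eqref{eq:hautus}, $|\xi|\le c(|N\ep(1)|+\|\rho\|)$. Since $W=0$,
\eqref{eq:freq} holds with large constant multipliers. If \eqref{eq:hautus}
fails, $\eta_v$ leaves $\Y_a$ unchanged, so Property~\ref{P:obs} fails.

(b) Let $P$ be the orthogonal projector onto $(\ker N)^\perp$. It commutes
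with $\Lambda(z)$, and $GP=G$, $WP=W$, $NP=N$. Hence $P\ep$ satisfies
\eqref{eq:ode} or \eqref{eq:lin}, with $G,S,M$ replaced by $PG,PS,PM$. For
\eqref{eq:ode} and large $\mu$, uniformly on $\re s=\sigma$,
\[
\big(e^{\mu z}|P\ep|^2\big)'\ge e^{\mu z}\big((\mu-c)|P\ep|^2-|\rho|^2\big)
\ge e^{\mu z}\big(|\rho|^2-2q(\ep,\rho)\big).
\]
Integration gives
$|PM\xi|^2+\|\rho\|^2\le2\int_0^1e^{\mu z}q\,dz+c|N\ep(1)|^2$. Under
\eqref{eq:hautus} we have $|\xi|\le c|PM\xi|$, and \eqref{eq:freq} follows. If
\eqref{eq:hautus} fails, then $PM\eta_v=0$. Lemma~\ref{le:energy} for $P\ep$ gives
$\Y_a(\chi+\eta_v)=\Y_a(\chi)$, so Property~\ref{P:obs} fails.
\end{proof}

\section{Observer Design}\label{sec:design}
We now construct resets that satisfy \eqref{eq:acc} for any prescribed
$\vartheta>0$. Condition \eqref{eq:rank} is assumed throughout.

\subsection{Observer Design for a Given Nonlinearity}
Let $c_{\rm L}>0$ be a Lipschitz constant of $v\mapsto\Y_a(\chi+\eta_v)$,
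uniform in $a$ and $\chi$. Define the residual
\[
r_k(v)\coloneqq\|\tilde y_2-\Y_{t_k}(\hat\chi+\eta_v)\|_{(t_k+\tau_1,t_{k+1})}.
\]
Evaluating it takes one simulation of the PDE over the last window.

\begin{proposition}\label{pr:search}
Assume Property~\ref{P:obs}, and use its $h$ as the period. Let
$\mathcal G\subset\V_\alpha$ be a finite set that has a point within
$\delta=\vartheta/(c_{\rm o}c_{\rm L}^2)$ of every $v\in\V_\alpha$ with
$|v|\le c_{\rm o}$. If $v_k$ minimizes $r_k$ over the finite set
$r_k(0)\mathcal G$, then \eqref{eq:acc} holds.
\end{proposition}
\begin{proof}
The functions $\hat\chi+\eta_v$ and $\chi+\eta_{v-p_k}$ differ by at most
$\nu_k$ in $\Lp^2$, and $y_2=\Y_{t_k}(\chi)$. Hence
\[
c_{\rm o}^{-1}|v-p_k|-c\nu_k\le r_k(v)\le c_{\rm L}|v-p_k|+c\nu_k .
\]
In particular $|p_k|\le c_{\rm o}r_k(0)+c\nu_k$. So some $v\in r_k(0)\mathcal G$
satisfies
\[
|v-p_k|\le\delta r_k(0)+c\nu_k\le\delta c_{\rm L}|p_k|+c\nu_k .
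\]
By minimality,
$|v_k-p_k|\le c_{\rm o}r_k(v)+c\nu_k\le\delta c_{\rm o}c_{\rm L}^2|p_k|+c\nu_k$.
\end{proof}

\subsection{Observer Design for a Given Sector}
The size of $\mathcal G$ grows exponentially with $\dim\V_\alpha$. Under
Property~\ref{P:freq} the search can be avoided. Take $h,\kappa,\gamma$ from
Proposition~\ref{pr:window}, translate the window $[t_k,t_{k+1}]$ to $[0,h]$, and
write $\|\rho\|_\kappa^2=\iint_D\kappa|\rho|^2$. Start from $(v^0,\rho^0)=0$, put
$x^i=\hat x+\mathcal T(v^i,\rho^i)$, and define
\begin{equation}\label{eq:ls}
(v^{i+1},\rho^{i+1})=\operatorname*{arg\,min}_{v\in\V_\alpha,\ \rho\in\Lp^2(D)}
\Big\{\|\rho-\varphi(x^i)+\varphi(\hat x)\|_\kappa^2
+\gamma\|N(\hat x+\mathcal T(v,\rho))(\cdot,1)-\tilde y_2\|^2_{(\tau_1,h)}\Big\}.
\end{equation}
This is a linear least-squares problem in a Hilbert space. Its solution
operator is the same for all $i$ and $k$.

\begin{proposition}\label{pr:ls}
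Assume Property~\ref{P:freq}. The minimizer in \eqref{eq:ls} exists and is
unique. There is an integer $i_*$, independent of $f$ and of the data, such
that $v_k=v^{i_*}$ satisfies \eqref{eq:acc}.
\end{proposition}
\begin{proof}
With $\ep=\mathcal T(v,\rho)$, put
$\|(v,\rho)\|_*^2=\|\rho\|_\kappa^2+\gamma\|N\ep(\cdot,1)\|^2$. By
\eqref{eq:window} and Lemma~\ref{le:energy}, there is $c_*>1$ such that
\[
|v|^2+\|\rho\|^2+\|W\ep\|_\kappa^2\le\|(v,\rho)\|_*^2\le c_*(|v|^2+\|\rho\|^2).
\]
So $\|\cdot\|_*$ is an equivalent Hilbert norm, and
\begin{equation}\label{eq:gain}
\|W\mathcal T(v,\rho)\|_\kappa\le\lambda\|(v,\rho)\|_*,\qquad
\lambda=(1-1/c_*)^{1/2}<1 .
\end{equation}
The map $\mathcal B(v,\rho)=(\rho,N\ep(\cdot,1))$ is an isometry from this norm
into the space of pairs $(b_1,b_2)$ with squared norm
$\|b_1\|_\kappa^2+\gamma\|b_2\|^2$. Its adjoint $\mathcal B^*$ has norm at most one,
$\mathcal B^*\mathcal B=I$, and the unique minimizer in \eqref{eq:ls} is
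\[
(v^{i+1},\rho^{i+1})
=\mathcal B^*\big(\varphi(x^i)-\varphi(\hat x),\ \tilde y_2-N\hat x(\cdot,1)\big).
\]

Let $x^\circ$ solve the nonlinear PDE on $D$ with inflow
$M(\hat\chi+\eta_{p_k})$, and put $\rho^\circ=\varphi(x^\circ)-\varphi(\hat x)$. Then
$x^\circ=\hat x+\mathcal T(p_k,\rho^\circ)$, so
\[
(p_k,\rho^\circ)=\mathcal B^*\big(\varphi(x^\circ)-\varphi(\hat x),\
Nx^\circ(\cdot,1)-N\hat x(\cdot,1)\big).
\]
Lemma~\ref{le:energy} gives $\|\rho^\circ\|\le c|p_k|$ and
$\|\tilde y_2-Nx^\circ(\cdot,1)\|\le c\nu_k$. Let
$\epsilon_i=\|(v^i-p_k,\rho^i-\rho^\circ)\|_*$. Subtracting the last two displays
and using \eqref{eq:sector} and \eqref{eq:gain}, we find
\[
\epsilon_{i+1}\le\|W(x^i-x^\circ)\|_\kappa+c\nu_k\le\lambda\epsilon_i+c\nu_k .
\]
As $\epsilon_0\le c|p_k|$, it follows that
$|v^i-p_k|\le c\lambda^i|p_k|+c\nu_k$ with $c$ independent of $i$. Choose $i_*$
with $c\lambda^{i_*}\le\vartheta$.
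\end{proof}

The next result gives finitely many differential matrix inequalities that are
sufficient for Property~\ref{P:freq}. They are linear in all unknowns, so no
line search is needed.

\begin{proposition}\label{pr:lmi}
For $s\in\Cx$ and a continuously differentiable Hermitian matrix function $P$,
consider
\begin{equation}\label{eq:lmi}
\begin{bmatrix}P'-\He\big(P\Lambda^{-1}(sI+G)\big)+\kappa W^\top W&-P\Lambda^{-1}S\\
\bullet&-\kappa I\end{bmatrix}\prec0\ \text{ on }[0,1],\qquad
P(1)+\gamma N^\top N\succeq0 .
\end{equation}
Property~\ref{P:freq} holds if, for each $\sigma\in\Sigma_\alpha$, there are a
continuous $\kappa(z)>0$ and $\gamma>0$ such that:
\begin{itemize}
\item[(a)] for $s=\sigma$, \eqref{eq:lmi} has a real diagonal solution;
\item[(b)] for each zero $s$ with $\re s=\sigma$, \eqref{eq:lmi} has a solution
with $Z_s^*M^\top P(0)MZ_s\prec0$, where the columns of $Z_s$ form a basis of
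$Z(s)$.
\end{itemize}
\end{proposition}
\begin{proof}
Along \eqref{eq:ode}, the first matrix evaluated on $(\ep,\rho)$ equals
$(\ep^*P\ep)'-\kappa q$. Integration gives, for some $\delta>0$,
\[
-\xi^*M^\top P(0)M\xi+\delta\|\rho\|^2\le\int_0^1\kappa q\,dz+\gamma|N\ep(1)|^2 .
\]
For real diagonal $P$, \eqref{eq:lmi} does not depend on $\im s$. So (a) covers
all points of the line where $Z(s)=\{0\}$, with one $\delta$. The finitely many
other points are covered by (b). Rescaling $(\kappa,\gamma)$ gives \eqref{eq:freq}.
\end{proof}

\section{Examples}\label{sec:ex}
\begin{example}
Both examples of \cite{cf} have $N=I$, $CME=1$ and
\[
A=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix},\qquad
E=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
M=\begin{bmatrix}1&1&1\\0&1&0\end{bmatrix}.
\]
They are treated there for $f=\tanh$ and specific speeds. Suppose that
$\xi\in Z(s)$ and $M\xi=0$. Then $\xi_2=0$, $\xi_1=-s\xi_2=0$ and $\xi_3=0$. So
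\eqref{eq:hautus} holds for all $s$. By Corollary~\ref{co:rank}(b), UIOs with
arbitrarily large rate exist for all $\Lambda,S,T$ and every globally Lipschitz
$f$.
\end{example}

\begin{example}\label{ex:gap}
Let $a>0$, $\Lambda=\operatorname{diag}(1,1/2)$, $M=I$, $B=0$, and
\[
A=\begin{bmatrix}a&1\\0&0\end{bmatrix},\quad
E=S=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}0&1\end{bmatrix},\quad
N=\begin{bmatrix}1&1\end{bmatrix},\quad
T=\begin{bmatrix}1&0\end{bmatrix}.
\]
Take $U=0$ and a scalar $\Gamma\ge0$, so that $f$ is $\Gamma$-Lipschitz. Condition
\eqref{eq:rank} holds. The only zero is $s=a$, and $Z(a)=\Cx\times\{0\}$.

\emph{A UIO exists for every $\Gamma$-Lipschitz $f$ if and only if}
\[
\Gamma<\Gamma_*\coloneqq\frac{a}{2(1-e^{-a})}.
\]
Indeed, at $s=a$, equation \eqref{eq:ode} gives $\ep_1=\xi_1e^{-az}$ and
\begin{equation}\label{eq:exout}
e^aN\ep(1)=\xi_1-2e^{-a}\int_0^1e^{2az}\rho\,dz .
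\end{equation}
Use the weight $\kappa=e^{3az}$ on $(0,1)$, and put $I_a=(e^a-1)/a$, so that
$\Gamma_*=e^a/(2I_a)$. The Cauchy--Schwarz inequality gives
\[
|\xi_1|\le2e^{-a}I_a^{1/2}\|\rho\|_\kappa+e^a|N\ep(1)|,\qquad
\|W\ep\|_\kappa=\Gamma I_a^{1/2}|\xi_1|\le
\frac{\Gamma}{\Gamma_*}\|\rho\|_\kappa+c|N\ep(1)|.
\]
At the other points of the line, $\xi=0$ and $W\ep=0$. For $\Gamma<\Gamma_*$,
Young's inequality now gives \eqref{eq:freq} with a multiple of $\kappa$.
Conversely, take $f(y)=\Gamma_*y$. The right-hand side of \eqref{eq:exout}
vanishes for $\rho=\Gamma_*\ep_1$, so Corollary~\ref{co:rank}(a), applied to this
linear plant, excludes any UIO. Here the test is thus exact for a single plant
with $f$ independent of $(t,z)$.

\emph{For $a\ge6$ and $f=0$, the observer of \cite{cf} has an exponentially
growing error mode for all gains.} The decoupling forces $H=E$. With
$K_1=(k_1,k_2)^\top$ and $L=(l_1,l_2)^\top$, each root of
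$\det(sI-F+LN\Phi_s)$ gives an error mode proportional to $e^{st}$.
Multiplied by $e^{2s}$, this determinant is
\[
p(s)e^{2s}+\big(l_1(s+k_2)+l_2(1-k_1)\big)e^{s}+l_2(s-a),
\qquad p(s)=(s-a)(s+k_2).
\]
Suppose that it has no root with $\re s>0$. Differentiate twice, divide by
$e^s$, and repeat these two operations. By Lemma~\ref{le:gl} in the Appendix,
the resulting polynomial
\[
4p+12p'+13p''=4s^2+4(k_2-a+6)s+(12-4a)k_2+26-12a
\]
has no such root either. Its coefficients are therefore nonnegative. The
middle one gives $k_2\ge a-6\ge0$, which makes the last one negative. This is
a contradiction.

For $a\ge6$, the inequalities of \cite{cf} are thus infeasible for every
sector that contains $f=0$. Theorem~\ref{th:freq} covers all Lipschitz constants
below $\Gamma_*$, and $\Gamma_*>a/2$.
\end{example}

\section{Conclusion}
For the cascade \eqref{eq:plant}, existence of a noise-tolerant exponential
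UIO is decided by a rank condition and by observability of the critical zero
modes from the outflow. A convex test on finitely many vertical lines
guarantees this observability throughout a sector, and it strictly improves on
the earlier matrix inequalities. The test is exact for the uniform problem on
bundles with time- and space-dependent nonlinearities. For single plants we
have shown it to be exact in Corollary~\ref{co:rank} and Example~\ref{ex:gap}.
Its conservatism for other single plants, and the effect of discretizing the
reset laws, are not determined here.

\appendix[Auxiliary results]
The first result extends the frequency condition to approximate solutions.

\begin{lemma}\label{le:pert}
Assume \eqref{eq:rank} and Property~\ref{P:freq}. There are $c_1,c_2>0$ with
the following property. Let $\re s=\sigma\in\Sigma_\alpha$, let $\xi$ belong to the
complexification of $\V_\alpha$, let $\rho,b\in\Lp^2$, and let
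\[
\Lambda\ep'+(sI+G)\ep+S\rho=b,\qquad\ep(0)=M\xi .
\]
Then
\[
|\xi|^2+\|\ep\|^2\le c_1J_\sigma(\ep,\rho)+c_2\left(|(sI-RA)\xi|^2+\|b\|^2\right).
\]
\end{lemma}
\begin{proof}
Put $X=(|\xi|^2+\|\rho\|^2)^{1/2}$ and $Y=|(sI-RA)\xi|+\|b\|$. The matrix
$\mathrm j(\im s)\Lambda^{-1}$ is skew-Hermitian, so it drops out of
$(|\ep|^2)'$. Gr\"onwall's inequality therefore gives
\begin{equation}\label{eq:gron}
\max_z|\ep|\le c(|\xi|+\|\rho\|+\|b\|)
\end{equation}
uniformly on the finitely many lines.

Let $\delta\in(0,1)$. We choose $s^\circ$ on the line of $s$ and
$\xi^\circ\in Z(s^\circ)$ such that
\[
|s-s^\circ|\le\delta,\qquad|\xi^\circ|\le|\xi|,\qquad
|\xi-\xi^\circ|\le c\delta X+c_\delta Y,
\]
where $c$ is independent of $\delta$. If a zero on the line is within $\delta$ of
$s$, take it as $s^\circ$, and let $\xi^\circ$ be the orthogonal projection of $\xi$
onto $Z(s^\circ)$. This space is the kernel of $s^\circ I-RA$ in the
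complexification of $\V_\alpha$, so
\[
|\xi-\xi^\circ|\le c|(s^\circ I-RA)\xi|\le c(\delta X+Y).
\]
Otherwise take $s^\circ=s$ and $\xi^\circ=0$. The resolvent of $RA|_{\V_\alpha}$
is bounded on that part of the line, so $|\xi|\le c_\delta Y$.

Let $\ep^\circ$ solve \eqref{eq:ode} with data $(s^\circ,\xi^\circ,\rho)$. Then
\[
\Lambda(\ep-\ep^\circ)'+(s^\circ I+G)(\ep-\ep^\circ)=b+(s^\circ-s)\ep .
\]
By \eqref{eq:gron}, $\max|\ep-\ep^\circ|\le c\delta X+c_\delta Y$ and
$\max|\ep|+\max|\ep^\circ|\le c(X+Y)$. Inequality \eqref{eq:freq} for
$(\xi^\circ,\ep^\circ,\rho)$ now gives
\[
X^2\le J_\sigma(\ep,\rho)+(X+Y)(c\delta X+c_\delta Y).
\]
Fix $\delta$ small and use Young's inequality to obtain
$X^2\le2J_\sigma(\ep,\rho)+cY^2$. The claim follows from this and \eqref{eq:gron}.
\end{proof}

The next lemma is a version of the derivative argument of \cite{knmm}. We
include a proof.

\begin{lemma}\label{le:gl}
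Let $\phi(s)=\sum_{i=0}^np_i(s)e^{is}$, where $n\ge1$ and the $p_i$ are
polynomials with $\deg p_n>\deg p_i$ for $i<n$. If $\phi$ has no root with
$\re s>0$, then neither does $\phi'$, and $\phi'$ has the same form.
\end{lemma}
\begin{proof}
The polynomials $\phi_k(s)=\sum_ip_i(s)(1+s/k)^{ik}$ converge to $\phi$ locally
uniformly. If $\re s\ge0$ then $|1+s/k|\ge1$, so the roots of $\phi_k$ in this
half-plane lie in the bounded set where $|p_n|\le\sum_{i<n}|p_i|$. For
$\delta>0$ and large $k$, $\phi_k$ thus has no root with $\re s\ge\delta$. By the
Gauss--Lucas theorem, neither does $\phi_k'$. The coefficients of $\phi'$ are
$p_i'+ip_i$, so $\phi'$ has the stated form and is not identically zero.
Hurwitz's theorem shows that it has no root with $\re s>\delta$, and $\delta$ is
arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:energy}]
Multiply \eqref{eq:lin} by $2e^{-\mu z}\ep^\top\Lambda^{-1}$. For a constant
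$c_3$ independent of $\mu$, Young's inequality gives
\[
\partial_t\big(e^{-\mu z}\ep^\top\Lambda^{-1}\ep\big)
+\partial_z\big(e^{-\mu z}|\ep|^2\big)
\le e^{-\mu z}\big((c_3-\mu)|\ep|^2+|\rho|^2\big).
\]
For $\mu=c_3+2|W|^2+1$, the right-hand side is at most
$e^{-\mu z}(2q(\ep,\rho)-|\ep|^2-|\rho|^2)$. Integrate over $D(a,b)$. This is
legitimate for $\Lp^2$ solutions: it amounts to integrating the derivative of
$e^{-\mu z}\ep_i^2$ along the $i$th family of characteristics, and $\ep_i$ is
absolutely continuous along almost every one of them.

The outward flux through the curve $t=a+\tau(z)$ is
\[
\int_0^1e^{-\mu z}\ep^\top\big(\tau'(z)I-\Lambda^{-1}(z)\big)\ep\,dz\ge0,
\]
and can be dropped. The other fluxes are, up to positive bounded weights, the
traces in the statement. This proves the estimate with $\kappa_0$ a multiple of
$e^{-\mu z}$. On a rectangle, the flux through $t=a$ contributes the additional
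term $c\|\ep(a,\cdot)\|^2$.
\end{proof}
\end{document}
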